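# An Infeasible-Interior-Point Potential-Reduction Algorithm for Linear Programming without a Centrality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tütüncü showed that lowering a certain potential function on infeasible interior points yields either an $\epsilon$-solution of a linear program or a proof that all primal, or all dual, feasible solutions have norm above $\gamma$. His theorem assumes a centrality condition, and the algorithm in his 1996 report takes $O(n^{3/2}\ln(n\gamma/\epsilon))$ iterations.

We give an explicit potential function that needs no such condition and can be lowered by an absolute constant from every interior point. A variant makes the complementarity gap small. In exact real arithmetic, from an explicit starting point, the resulting algorithm takes $O(\sqrt{r+1}\,\ln((r+2)\gamma\chi/\epsilon))$ iterations. Here $r$ is the rank of a simplex tableau and $\chi$ bounds the norms of the data. Each iteration factors one Newton matrix and makes $O(\ln n)$ back-solves and weight updates. The rank $r$ is at most $\min\{m,n-m\}$, the parameter in bounds of Lee–Sidford type, and can be much smaller. Any heuristic that lowers the potential by the same constant may replace an iteration.

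**Key words:** linear programming, potential functions, infeasible-interior-point methods, infeasibility certificates, Lewis weights.

**AMS Subject classification:** 90C05, 90C51.

## 1 Introduction

We study the pair of linear programs

$$(LP)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Neither problem is assumed feasible.

Kojima, Mizuno and Yoshise [5] showed that the potential function of Tanabe [13] and Todd and Ye [14] can be lowered by a constant from any strictly feasible point. Such a guarantee lets an implementation try any step it likes and keep the theoretical step in reserve. Mizuno, Kojima and Todd [7] extended potential reduction to infeasible points, but their negative conclusion concerns only the size of *optimal* solutions.

Tütüncü [16] obtained a conclusion about all *feasible* solutions. For $x,s>0$ and an auxiliary variable $\kappa>0$, put

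$$\theta=\max\{\|Ax-b\|,\ \|A^Ty+s-c\|,\ c^Tx+\kappa-b^Ty\}.\tag{2}$$

His potential is $(2n+2)\ln\theta-\sum_i\ln x_is_i-\ln\kappa$. Theorem 4.2 of [16] assumes that this value is small enough and that the centrality condition $\kappa\ge\lambda(x^Ts+\kappa)/(n+1)$ holds for a fixed $\lambda>0$. It concludes that

$$\max\{\|Ax-b\|,\ \|A^Ty+s-c\|,\ c^Tx-b^Ty\}\le\epsilon,\tag{3}$$

or else that all feasible solutions of one of the two problems have norm above $\gamma$. The accompanying algorithm takes $O(n^{3/2}\ln(n\gamma/\epsilon))$ iterations. The preferred conclusion

$$\max\{\|Ax-b\|,\ \|A^Ty+s-c\|,\ x^Ts\}\le\epsilon\tag{4}$$

is reached there by switching to a separate feasible method.

Two lines of work give better iteration bounds with less freedom. The first consists of the infeasible-start methods of Ye, Todd and Mizuno [17], Nesterov, Todd and Ye [11], Karimi and Tunçel [4] and Nesterov [9]. Their bounds have the factor $\sqrt n$, and their iterates are tied to an affine set or a path determined at the start.

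The second line replaces $n$ by $m$, or by $n-m$ after dualizing. The path-following method of Lee and Sidford [6] uses $O(\sqrt m\ln^{13}n)$ linear systems per bit of accuracy. Song and Zhang [12] recently lowered the parameter of the Lee–Sidford barrier to $O(m\ln^2n)$. This gives $O(\sqrt m\ln n)$ Newton steps per bit, not counting the computation of weights.

We strengthen Tütüncü's theorem in three ways.

1. **The centrality condition is removed.** Our potential is finite at every interior point and can be lowered by a constant from each of them. A small value alone gives the conclusion.
2. **Conclusion (4) is covered** by a variant of the potential, with the same guarantees.
3. **The iteration bound depends on the tableau rank.** Let $r$ be the rank of the columns of $A$ outside a basis, and let $\chi=1+\|A\|+\|b\|+\|c\|$. For $0<\epsilon\le1\le\gamma$ and an explicit starting point, the number of iterations is
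$$O\Big(\sqrt{r+1}\,\ln\frac{(r+2)\gamma\chi}{\epsilon}\Big).\tag{5}$$

An iteration uses one Newton matrix and consists of $O(\ln n)$ passes, each costing $O(n(r+1)^2)$ operations. Counting every pass, the rate is $O(\sqrt{r+1}\ln n)$ per bit. This matches the count from [12] when $r$ is of order $\min\{m,n-m\}$, and improves on it when $r$ is of smaller order. For example, for $\max\{c^Tx:Tx\le b,\ x\ge0\}$ we have $r=\operatorname{rank}T$. The bounds of [6, 12] involve the smaller dimension of $T$, because sign constraints count toward the rank used there.

We also give a version with the factor $\sqrt n$ and a single linear system per iteration. It extends to conic problems.

Several ingredients come from earlier work.

- The measure (2), the use of a scale-invariant potential and the switch to feasible steps are from [16].
- The certificates are those of Todd and Ye [15].
- Moving along solutions of the homogeneous system with the residual held fixed is the approach of [11]. A large weight on the homogenizing variable appears in [4].
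- Our barrier term is built from two dual descriptions of the Lewis-weight barrier [2, 6, 12]. A matrix variable is maintained in [12], and complementarity products are matched to leverage scores in [1].

The main new argument shows that the gap between the two descriptions can be reduced from points arbitrarily far from the central path.

Section 2 puts the homogeneous system in tableau form. Section 3 introduces the barrier terms and proves that they can be reduced. Section 4 defines the potential functions and proves the main theorems. Section 5 gives the algorithm.

Products and quotients of vectors are componentwise, and $e$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\|h\|_w^2=\sum_iw_ih_i^2$. Computation is in exact real arithmetic, with powers and logarithms at unit cost.

## 2 The homogeneous system in tableau form

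Our directions solve the homogeneous equations of Goldman and Tucker [3]:

$$A\Delta x=b\Delta\tau,\qquad A^T\Delta y+\Delta s=c\Delta\tau,\qquad c^T\Delta x+\Delta\kappa-b^T\Delta y=0.\tag{6}$$

Fix a basis $\mathcal B$ with complement $\mathcal N$. Let $T=A_{\mathcal B}^{-1}A_{\mathcal N}$ and $r=\operatorname{rank}T\le\min\{m,n-m\}$. The choice of basis matters little. Any other basis differs from $\mathcal B$ in at most $r$ columns, so its tableau has rank at most $2r$.

Regroup the variables as $u=(x_{\mathcal B},s_{\mathcal N})$ and $v=(s_{\mathcal B},x_{\mathcal N})$, so that $u^Tv=x^Ts$. Set

$$K=\begin{pmatrix}0&-T\\T^T&0\end{pmatrix},\qquad a=\begin{pmatrix}A_{\mathcal B}^{-1}b\\c_{\mathcal N}-T^Tc_{\mathcal B}\end{pmatrix}.$$

**Proposition 2.1** *Each $(\Delta v,\Delta\tau)\in\mathbb R^{n+1}$ extends to exactly one solution of (6), and this solution satisfies*

$$\Delta u=K\Delta v+a\Delta\tau,\qquad\Delta\kappa=-a^T\Delta v.\tag{7}$$

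*In particular, $\Delta u^T\Delta v+\Delta\tau\Delta\kappa=0$.*

PROOF: The first equation of (6) determines $\Delta x_{\mathcal B}$. The basic rows of the second give $\Delta y=A_{\mathcal B}^{-T}(c_{\mathcal B}\Delta\tau-\Delta s_{\mathcal B})$. Substitution in the remaining equations gives (7). The last claim holds because $K^T=-K$. $\square$

Let the columns of $G\in\mathbb R^{n\times d}$ be a basis of $\operatorname{range}K+\operatorname{span}\{a,e\}$. Then $1\le d\le\min\{n,2r+2\}$, no row of $G$ is zero, and every $\Delta u$ in (7) lies in $\operatorname{range}G$. Put

$$\nu=\lceil3\sqrt d\,\rceil+18,\qquad\text{so that}\qquad\nu^2\ge9(d+2\nu).\tag{8}$$

Call a subspace of $\mathbb R^N\times\mathbb R^N$ *self-dual* if it has dimension $N$ and the two halves of each of its elements are orthogonal. Proposition 2.1 supplies two such subspaces.

- $L_0$ consists of the pairs $(K\Delta v,\Delta v)$. Here $N=n$, and the first halves lie in $\operatorname{range}G$.
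- $L_1$ consists of the pairs $\big((\Delta u,\Delta\tau e),(\Delta v,\Delta\kappa_1,\dots,\Delta\kappa_{2\nu})\big)$ that satisfy (7) with $\Delta\kappa=\sum_j\Delta\kappa_j$. Here $N=n+2\nu$, and the first halves lie in the range of $\operatorname{diag}(G,I_{2\nu})$.

Thus $L_1$ repeats $\tau$ a total of $2\nu$ times and splits $\kappa$ into $2\nu$ parts. The extra weight on this pair will replace the centrality condition.

## 3 A family of barrier terms

In this section $G$ is any $N\times d$ matrix of rank $d$ with nonzero rows $g_i^T$, and $L$ is a self-dual subspace whose first halves lie in $\operatorname{range}G$. Fix an integer $p\ge60\ln(100N)$, and let $q=1-1/p$ and $q'=1/q$. Then

$$p\ge276,\qquad q\ge0.996,\qquad q'\le1.004,\qquad(100N)^{q'-1}\le1.02.\tag{9}$$

For $u,v,\pi>0$ and a positive definite $d\times d$ matrix $Q$, define

$$w_i=\Big(\frac{g_i^TQg_i}{u_i^2}\Big)^p,\qquad M(\pi)=\sum_i\frac{\pi_i^q}{u_i^2}\,g_ig_i^T,$$

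$$F(u,v,Q)=\frac1q\Big[\frac{e^Tw-d}{p}-\ln\det\big(QM(uv)\big)\Big],\qquad\Gamma=u^Tv-d+F.\tag{10}$$

If $G=I$ and $Q=\operatorname{diag}(u^2)$, then $F=-\sum_i\ln u_iv_i$. In general, $q\Gamma$ is the difference between the objectives of the minimization form [12, (1.6)] and the maximization form [6] of the Lee–Sidford barrier, with the latter evaluated at the weights $uv$.

Let $f_i$ be the unit vector along $Q^{1/2}g_i$. Then $Q^{1/2}g_i/u_i=w_i^{1/(2p)}f_i$, so

$$Q^{1/2}M(\pi)Q^{1/2}=\sum_i\pi_i^qw_i^{1/p}f_if_i^T,\qquad\Omega:=Q^{1/2}M(w)Q^{1/2}=\sum_iw_if_if_i^T.\tag{11}$$

**Lemma 3.1** *We have $\Gamma\ge0$. Moreover, for $\alpha>0$,*

$$F(\alpha u,\alpha v,\alpha^2Q)=F(u,v,Q)-2d\ln\alpha,\qquad F(u,v,Q)\ge-d\ln(u^Tv/d).\tag{12}$$

PROOF: By (11) and Young's inequality, $\operatorname{tr}QM(uv)\le q\,u^Tv+e^Tw/p$. Hence $q\Gamma\ge\operatorname{tr}QM-d-\ln\det QM\ge0$. The scaling fixes $w$ and multiplies $QM$ by $\alpha^{2q}$, which gives the identity. For the inequality, scale so that $u^Tv=d$ and use $\Gamma\ge0$. $\square$

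Let $\delta=1/4000$. The following procedure lowers $\Gamma$ by $\delta$ whenever $\Gamma\ge4$.

**Procedure REDUCE.** Given $(u,v,Q)$, fix $\bar D=\operatorname{diag}(v/u)$. Repeat the following pass until $\Gamma$ has fallen by at least $\delta$ in total.

(a) If $\|\Omega-I\|_F>1/20$, replace $Q$ by $\big(1-\frac1{2p}\big)Q+\frac1p\big(Q^{-1}+M(w)\big)^{-1}$.

(b) Otherwise solve
$$(\Delta u,\Delta v)\in L,\qquad\bar D\Delta u+\Delta v=w/u-v.\tag{13}$$
Put $h=\Delta u/u$, $H=\Delta u^T\bar D\Delta u$ and $W=\|h\|_w^2$. Add $t(\Delta u,\Delta v)$ to $(u,v)$, where
$$t=\frac1{20p\,\max\{1,\ W/H,\ \|h\|_\infty\}}$$
and $W/H$ is read as $0$ if $h=0$.

System (13) has a unique solution. Indeed, $\dim L=N$, and a solution with zero right-hand side satisfies $\Delta u^T\bar D\Delta u=0$. Its matrix is the usual primal-dual Newton matrix at the input point, and it is the same in all passes.

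**Lemma 3.2** *A pass of type (a) lowers $\Gamma$ by at least $\delta/p$.*

PROOF: The new matrix is $Q^{1/2}(I+C)Q^{1/2}$, where $C=\frac1{2p}(I-\Omega)(I+\Omega)^{-1}$ and $\|C\|\le\frac1{2p}$. Thus $w_i$ is multiplied by $(1+f_i^TCf_i)^p$. For $|\zeta|\le\frac1{2p}$ we have

$$(1+\zeta)^p\le1+p\zeta+p^2\zeta^2,\qquad-\ln(1+\zeta)\le-\zeta+p\zeta^2.$$

Since $(f_i^TCf_i)^2\le f_i^TC^2f_i$, the change in $q\Gamma$ is at most

$$\operatorname{tr}\big[(\Omega-I)C\big]+p\operatorname{tr}\big[(I+\Omega)C^2\big]=-\frac1{4p}\operatorname{tr}\big[(I-\Omega)^2(I+\Omega)^{-1}\big].$$

With $\phi=\|\Omega-I\|_F>1/20$, the last trace is at least $\phi^2/(2+\phi)\ge1/820$. $\square$

For passes of type (b) we need an estimate that holds for every positive $\pi$, however far from $w$. Define

$$\sigma_i=\frac{\pi_i^q}{u_i^2}\,g_i^TM(\pi)^{-1}g_i,\qquad\ell_i=\frac{\sigma_i}{\pi_i},$$

$$P(\pi)=\sum_i(w_i-\pi_i)(\ell_i-1),\qquad V(\pi)=\sum_i\pi_i(\ell_i-1)^2.$$

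Note that $e^T\sigma=d$.

**Lemma 3.3** *Suppose $\|\Omega-I\|_F\le1/20$, $\pi>0$ and $E\ge\max\{3,P(\pi)\}$. Then $V(\pi)\le1.2E$. Moreover, every $h$ with $uh\in\operatorname{range}G$ satisfies*

$$\max\{\|h\|_\infty^2,\ \|h\|_w^2\}\le3E\,\|h\|_\pi^2.\tag{14}$$

PROOF: Let $R=(Q^{1/2}M(\pi)Q^{1/2})^{-1}$. Denote its eigenvalues by $\lambda_j$ and the largest of them by $\Lambda$. Put

$$\rho_i=f_i^TRf_i,\qquad J=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j},\qquad Y=\operatorname{tr}\big[(\Omega-I)(R-I)\big].$$

Then $\Lambda\le J+2$ and $\|R-I\|_F^2\le\Lambda J\le(J+1)^2$. Hence $|Y|\le0.05(J+1)$.

By (11), $\sigma_i=\pi_i^qw_i^{1/p}\rho_i$. This can be rewritten in two ways:

$$w_i\rho_i=(w_i\ell_i)^q\sigma_i^{1/p},\qquad\ell_i=\rho_i^{q'}(w_i/\sigma_i)^{q'-1}.\tag{15}$$

Young's inequality, applied to the first identity and to (11), gives

$$\operatorname{tr}\Omega R\le q\,w^T\ell+d/p,\qquad\operatorname{tr}R^{-1}\le q\,e^T\pi+e^Tw/p.$$

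Since $P=w^T\ell+e^T\pi-e^Tw-d$ and $e^Tw=\operatorname{tr}\Omega$, we obtain

$$qP\ge\operatorname{tr}\Omega R+\operatorname{tr}R^{-1}-\operatorname{tr}\Omega-d=Y+J\ge0.95J-0.05.\tag{16}$$

Next, the unit vectors $f_i'=R^{1/2}f_i/\sqrt{\rho_i}$ satisfy $\sum_i\sigma_if_i'f_i'^T=I$ and $f_i'^TR^{-1}f_i'=1/\rho_i$. Jensen's inequality gives $\rho_i^{q'}\le f_i'^TR^{q'}f_i'$, so $\sum_i\sigma_i\rho_i^{q'}\le\operatorname{tr}R^{q'}$. The second identity in (15) shows that $(w_i-\sigma_i)(\ell_i-\rho_i^{q'})\ge0$. Therefore

$$V-P=\sum_i(\sigma_i-w_i)(\ell_i-1)\le\operatorname{tr}(R^{q'}-I)-\sum_iw_i(\rho_i^{q'}-1).\tag{17}$$

We now show that $V\le1.2E$ and $\Lambda^{q'}\le2E$.

*Case 1: $\Lambda\le100N$.* Let $g(\lambda)=\lambda^{q'}-1-q'(\lambda-1)$. Using $\rho_i^{q'}-1\ge q'(\rho_i-1)$ in (17) gives

$$V-P\le\sum_jg(\lambda_j)-q'Y.$$

For $\lambda\le2$, the inequality $\lambda^{q'-1}\le1+(q'-1)(\lambda-1)$ gives $g(\lambda)\le(q'-1)(\lambda-1)^2$. For $2\le\lambda\le100N$, (9) gives $g(\lambda)\le0.02\lambda$. In both ranges, $g(\lambda)\le0.08(\lambda-1)^2/\lambda$.

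By (16) and $E\ge3$, we have $J\le1.08E$. Hence

$$V\le E+0.131J+0.051\le1.2E,\qquad\Lambda^{q'}\le1.02(J+2)\le2E.$$

*Case 2: $\Lambda>100N$.* Let $Z=(\operatorname{tr}R)^{q'}$, so that $Z\ge\operatorname{tr}R^{q'}\ge\Lambda^{q'}\ge100d$. By Hölder's inequality and (15),

$$0.95\operatorname{tr}R\le\sum_iw_i\rho_i\le\min\Big\{(w^T\ell)^qd^{1/p},\ \Big(\sum_iw_i\rho_i^{q'}\Big)^q(e^Tw)^{1/p}\Big\}.$$

Since $e^Tw\le1.05d$, (9) shows that $w^T\ell$ and $\sum_iw_i\rho_i^{q'}$ are both at least $0.93Z$. Thus

$$E\ge P\ge0.93Z-2.05d\ge0.9Z,$$

which gives $\Lambda^{q'}\le2E$. By (17), $V\le E+0.07Z+0.05d\le1.2E$.

It remains to prove (14). We can write $h_i=w_i^{1/(2p)}f_i^T\xi$ for some $\xi\in\mathbb R^d$. Since $w_i\le\|\Omega\|\le1.05$, the left side of (14) is at most $1.06\|\xi\|^2$. Hölder's inequality gives

$$\|\xi\|^2/\Lambda\le\xi^TR^{-1}\xi=\sum_i\pi_i^qh_i^2\le\|h\|_\pi^{2q}\,\big(2N\|\xi\|^2\big)^{1/p}.$$

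Hence $\|\xi\|^2\le\Lambda^{q'}(2N)^{q'-1}\|h\|_\pi^2\le2.04E\|h\|_\pi^2$. $\square$

We write $D=\operatorname{diag}(v/u)$ for the current scaling and mark values after a pass with a plus sign.

**Lemma 3.4** *Suppose a pass of type (b) starts with $\Gamma\ge3.5$ and*

$$\bar D\preceq1.01D,\qquad G^TDG\preceq1.01\,G^T\bar DG.\tag{18}$$

*Then $u^+,v^+>0$, and $\Gamma^+\le\Gamma-\alpha/5$ for a number $\alpha\ge1/(80p)$. If this number satisfies $\alpha\le0.01$, then also*

$$D\preceq\exp(4\alpha)D^+,\qquad G^TD^+G\preceq\exp(7\alpha)\,G^TDG.$$

PROOF: Let $\pi=uv$, $\bar\pi=\bar Du^2$ and $\hat\pi=\pi+t(w-\pi)$. By (13), $u\Delta v=w-\pi-\bar\pi h$. Since $\Delta u^T\Delta v=0$,

$$(w-\pi)^Th=\|h\|_{\bar\pi}^2=H.\tag{19}$$

Put $\zeta=\bar\pi/\hat\pi$ and $\hat H=\|h\|_{\hat\pi}^2$. By (18) and the choice of $t$,

$$0<\zeta_i\le1.011,\qquad\hat H\le1.01H+tW\le1.011H.$$

We have $u^+=u(e+th)$ and $uv^+=\hat\pi(e-t\zeta h)$, and both vectors are positive. We analyze the step in two stages.

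*First stage: from $\pi$ to $\hat\pi$, with $u$ and $Q$ fixed.* As a function of $\pi$, $\Gamma$ is convex with gradient $e-\ell$. Also,

$$q\Gamma(w)=\operatorname{tr}\Omega-d-\ln\det\Omega\le\|\Omega-I\|_F^2.$$

Define $E=(\Gamma(\pi)-\Gamma(\hat\pi))/t$. Convexity gives $E\ge\Gamma(\pi)-\Gamma(w)\ge3$. The gradient inequality at $\hat\pi$ gives $E\ge P(\hat\pi)/(1-t)$. So Lemma 3.3 applies at $\hat\pi$ with this $E$.

*Second stage: from $(u,\hat\pi/u)$ to $(u^+,v^+)$.* We bound the three varying terms of $q\Gamma$. First,

$$(u^+)^Tv^+=e^T\hat\pi+t(\pi-\bar\pi)^Th.$$

Second, $w_i^+=w_i(1+th_i)^{-2p}$ and $|th_i|\le1/(20p)$. Taylor's formula gives

$$\frac1p\,e^T(w^+-w)\le-2t\,w^Th+3pt^2W\le-2t\,w^Th+0.15\,tH.$$

Third, the $i$th term of $M(\hat\pi)$ is multiplied by $\mu_i=(1-t\zeta_ih_i)^q(1+th_i)^{q-2}$. By the Cauchy–Binet formula, the log-determinant is a convex function of $(\ln\mu_i)_i$. Its gradient at $\mu=e$ is $\hat\sigma$, the vector $\sigma$ at $\hat\pi$. Hence $-\ln\det M$ increases by at most

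$$-\sum_i\hat\sigma_i\ln\mu_i\le t\sum_i\hat\sigma_i\omega_ih_i,\qquad\omega_i=q\zeta_i+2-q+th_i\in(0,2.02].$$

Split $\hat\sigma=\hat\pi+(\hat\sigma-\hat\pi)$. By (19),

$$q(\pi-\bar\pi)^Th-2w^Th+\sum_i\hat\pi_i\omega_ih_i=-2H+(2-q)tH+t\hat H\le-1.99H.$$

By the Cauchy–Schwarz inequality and Lemma 3.3,

$$\sum_i(\hat\sigma_i-\hat\pi_i)\omega_ih_i\le2.02\sqrt{V(\hat\pi)\hat H}\le2.23\sqrt{EH}\le0.78E+1.6H.$$

Adding the two stages, we get

$$q(\Gamma^+-\Gamma)\le t\,(-qE-1.84H+0.78E+1.6H)\le-\alpha/5,\qquad\alpha:=t(E+H).$$

By (14), $W\le3.04EH$ and $\|h\|_\infty\le\sqrt{3.04EH}\le E+H$. The maximum in the definition of $t$ is therefore at most $4(E+H)$, so $\alpha\ge1/(80p)$.

Finally, let $\hat D=\operatorname{diag}(\hat\pi/u^2)$. The ratio $D_{ii}^+/\hat D_{ii}$ equals $(1-t\zeta_ih_i)/(1+th_i)$. Since $t\|h\|_\infty\le\alpha$, it lies between $\exp(-3\alpha)$ and $\exp(3\alpha)$. We also have $\hat D\succeq(1-t)D\succeq\exp(-\alpha)D$, because $\alpha\ge3t$. Since (14) holds for all admissible vectors,

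$$G^T\hat DG\preceq G^TDG+3tE\,G^T\hat DG.$$

Now $tE\le\alpha$, and $(1-3\alpha)^{-1}\le\exp(4\alpha)$ for $\alpha\le0.01$. The last two claims follow. $\square$

**Proposition 3.1** *If $\Gamma\ge4$ at the input, REDUCE stops after at most $p$ passes. It keeps $u,v>0$ and $Q\succ0$, changes $(u,v)$ by an element of $L$, and multiplies each $u_i$ by at most $2$.*

PROOF: We argue by induction on the passes. While the procedure has not stopped, $\Gamma>4-\delta$, and the numbers $\alpha$ of the earlier passes of type (b) sum to less than $5\delta$. Since $\exp(35\delta)<1.01$, Lemma 3.4 shows that (18) still holds. By Lemmas 3.2 and 3.4, the next pass lowers $\Gamma$ by at least $\delta/p$. Hence there are at most $p$ passes. Each multiplies $u_i$ by at most $1+1/(20p)$. $\square$

The other members of our family are classical. Let $\mathcal K\subset\mathbb R^N$ be a closed, convex, pointed cone with nonempty interior. Let $\varphi$ be a logarithmically homogeneous self-concordant barrier for it, with parameter $d$. Then $\varphi_*(v)=\sup_u\{-u^Tv-\varphi(u)\}$ is such a barrier for the dual cone, and $-\varphi_*'$ is the inverse of $-\varphi'$ [10]. Set

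$$F(u,v)=\varphi(u)+\varphi_*(v)+d,\qquad\Gamma=u^Tv-d+F.\tag{20}$$

Then $\Gamma\ge0$, with equality when $v=-\varphi'(u)$. Both parts of (12) hold, with $Q$ omitted.

We use two facts about a nondegenerate self-concordant function with Newton decrement $\lambda$ [8, Section 4.1]. The damped Newton step has local norm below $1$ and lowers the function by at least $\lambda-\ln(1+\lambda)$. If $\lambda<1$, the minimum is attained and lies within $-\lambda-\ln(1-\lambda)$ of the current value.

**Proposition 3.2** *Let $L$ be any self-dual subspace, and suppose $\Gamma\ge4$ in (20). Then one damped Newton step for $\Gamma$ on $(u,v)+L$ lowers $\Gamma$ by at least $0.09$.*

PROOF: The product $u^Tv$ is affine on $(u,v)+L$, so $\Gamma$ is self-concordant and nondegenerate there. It suffices to show that $\lambda\ge1/2$.

Otherwise $\Gamma$ has a minimizer $(\tilde u,\tilde v)$ on this set, with value above $3$. The subspace $L$ is its own orthogonal complement for the bilinear form $u_1^Tv_2+v_1^Tu_2$. Stationarity therefore gives $(\tilde u+\varphi_*'(\tilde v),\ \tilde v+\varphi'(\tilde u))\in L$. With $u'=-\varphi_*'(\tilde v)$, orthogonality of the two halves reads

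$$(\tilde u-u')^T\big(\varphi'(\tilde u)-\varphi'(u')\big)=0.$$

Strict convexity gives $\tilde u=u'$. Hence the minimum value is $0$, a contradiction. $\square$

## 4 An infeasible-point potential function

We return to the matrix $G$ of Section 2, with $F$ as in (10) and $p=\lceil60\ln(100(n+2\nu))\rceil$. An *interior point* is any $z=(x,y,s,\kappa,Q)$ with $x,s,\kappa>0$ and $Q\succ0$. At such a point $\theta>0$, because the third entry of (2) equals $x^Ts+\kappa$ when the first two vanish. Define

$$\Phi(x,s,\kappa,Q)=(d+\nu)\ln(x^Ts+\kappa)+F(u,v,Q)-d\ln d,$$

$$\psi(z)=\Phi(x,s,\kappa,Q)+2\nu\ln(\theta/\kappa).\tag{21}$$

By (12), for all $\kappa\ge0$,

$$\Phi(x,s,\kappa,Q)\ge\nu\ln(x^Ts+\kappa).\tag{22}$$

Fix $\epsilon,\gamma>0$ and let

$$\beta=\frac{\epsilon}{2\gamma(\|b\|+\|c\|)+(2\gamma+1)\epsilon}<1.$$

For conclusion (4) we use the variant

$$\psi_\epsilon(z)=\begin{cases}\Phi(x,s,0,Q)+2\nu\ln\beta&\text{if }\max\{\|Ax-b\|,\|A^Ty+s-c\|\}\le\epsilon,\\ \psi(z)&\text{otherwise.}\end{cases}$$

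Points of the first kind are called *nearly feasible*. We call $z$ a *certificate* if

$$b^Ty>\gamma\|A^Ty+s\|\qquad\text{or}\qquad-c^Tx>\gamma\|Ax\|.\tag{23}$$

Part (i) of the next lemma is the easy half of the approximate Farkas lemma of [15].

**Lemma 4.1** *Let $z$ be an interior point.*

*(i) The first inequality in (23) implies $\|x'\|>\gamma$ for every primal feasible $x'$. The second implies $\|y'\|>\gamma$ for every dual feasible $(y',s')$.*

*(ii) If $z$ is not a certificate and $\theta\ge\epsilon/2$, then $\theta/\kappa\ge\beta$.*

PROOF: Part (i) follows from $b^Ty\le x'^T(A^Ty+s)$ and $-c^Tx\le-y'^TAx$. For (ii), we have

$$\kappa\le\theta+b^Ty-c^Tx\le\theta+\gamma\big(\|A^Ty+s\|+\|Ax\|\big)\le\gamma(\|b\|+\|c\|)+(2\gamma+1)\theta.$$

Now divide by $\theta$. $\square$

We first show that both potentials can always be lowered.

**Theorem 4.1** *Let $z$ be any interior point.*

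*(i) One call of REDUCE yields an interior point $z^+$ with $\psi(z^+)\le\psi(z)-\delta$ and $\theta^+\ge\theta/2$.*

*(ii) One call of REDUCE yields an interior point $z^+$ that is a certificate or satisfies $\psi_\epsilon(z^+)\le\psi_\epsilon(z)-\delta$.*

PROOF: Let $\eta=d+\nu$. Suppose REDUCE is called, with a matrix of $d'\in\{d,d+2\nu\}$ columns, at a point where $u^Tv=\eta$. By (12) and (8),

$$\Gamma\ge\eta-d'-d'\ln\frac\eta{d'}\ge\frac{(\eta-d')^2}{2\max\{\eta,d'\}}\ge\frac{\nu^2}{2(d+2\nu)}\ge4.$$

So Proposition 3.1 applies. Since $\eta\ln(\eta^+/\eta)\le\eta^+-\eta$ for all $\eta^+>0$,

$$\text{such a call lowers }\ \eta\ln(u^Tv)+F\ \text{ by at least }\delta.\tag{24}$$

(i) Introduce $\tau>0$, and let

$$\tilde\theta=\max\{\|Ax-b\tau\|,\ \|A^Ty+s-c\tau\|,\ c^Tx+\kappa-b^Ty\},$$

$$\tilde\psi=\eta\ln(x^Ts+\tau\kappa)+F(u,v,Q)-2\nu\ln(\tau\kappa)+2\nu\ln\tilde\theta-d\ln d.$$

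This function equals $\psi$ when $\tau=1$. By (12), it is unchanged when $(x,y,s,\tau,\kappa)$ is multiplied by $\alpha>0$ and $Q$ by $\alpha^2$.

Start with $\tau=1$ and scale so that $x^Ts+\tau\kappa=\eta$. Call REDUCE with $L_1$ and $\operatorname{diag}(G,I_{2\nu})$, at the point

$$(u,\tau e),\qquad(v,\kappa_1,\dots,\kappa_{2\nu})\ \text{ with }\kappa_j=\frac\kappa{2\nu},\qquad\operatorname{diag}(Q,\tau^2I).$$

The matrix variable stays block diagonal, and its second block stays diagonal. Hence the barrier term of the enlarged system equals

$$F(u,v,Q)+\sum_{j=1}^{2\nu}\Big[\frac{w_{n+j}-1-\ln w_{n+j}}{pq}-\ln(\tau\kappa_j)\Big].$$

With $\kappa=\sum_j\kappa_j$, this is at least $F(u,v,Q)-2\nu\ln(\tau\kappa/(2\nu))$, and equality holds at the input.

Update $y$ as in Proposition 2.1. The total move then solves (6), so $\tilde\theta$ does not change. By (24), $\tilde\psi$ falls by at least $\delta$. Rescale to $\tau=1$ to obtain $z^+$. Since REDUCE at most doubles $\tau$, we have $\theta^+\ge\theta/2$.

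(ii) Suppose $z$ is nearly feasible. Scale $(u,v,Q)$ so that $u^Tv=\eta$, call REDUCE with $L_0$ and $G$, and undo the scaling. Update $y$ by Proposition 2.1 with $\Delta\tau=0$, and keep $\kappa$. The primal and dual residuals do not change. By (24), $\Phi(x,s,0,Q)$ falls by at least $\delta$.

Otherwise $\theta>\epsilon$, and we take $z^+$ from (i). If $z^+$ is not a certificate, then $\theta^+/\kappa^+\ge\beta$ by Lemma 4.1(ii). Since $\Phi$ increases with $\kappa$, we get $\psi_\epsilon(z^+)\le\psi(z^+)\le\psi_\epsilon(z)-\delta$. $\square$

The next result is the counterpart of Theorem 4.2 of [16]. It assumes nothing about the point beyond the value of the potential.

**Theorem 4.2** *Let $z$ be any interior point.*

*(i) If $\psi(z)\le\nu\ln(\epsilon\beta)$, then $z$ satisfies (3) or is a certificate.*

*(ii) If $\psi_\epsilon(z)\le\nu\ln(\epsilon\beta^2)$, then $z$ satisfies (4) or is a certificate.*

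*If $z$ is a certificate, then all primal feasible solutions, or all dual feasible solutions, have norm above $\gamma$.*

PROOF: Assume that $z$ is not a certificate. If $\theta>\epsilon$, then (22) and Lemma 4.1(ii) give

$$\psi(z)\ge\nu\ln(\theta^2/\kappa)>\nu\ln(\epsilon\beta).$$

This proves (i). It also shows that under the hypothesis of (ii) the point must be nearly feasible. Then (22) gives $\nu\ln(x^Ts)+2\nu\ln\beta\le\nu\ln(\epsilon\beta^2)$, so $x^Ts\le\epsilon$. The last statement is Lemma 4.1(i). $\square$

**Remark 4.1** The centrality condition cannot be dropped for the potential of [16]. Take $A=(1,-1)$, $b=1$ and $c=(1,-1)^T$. Along the points $x=(j+1,j)$, $y=0$, $s=e$, $\kappa=1$, that potential tends to $-\infty$ while the dual residual has norm $2$. Yet both problems have feasible solutions of norm $1$.

## 5 A potential-reduction algorithm

Because the starting point need not be feasible, we can choose one at which $\Gamma$ vanishes. Let $\sigma_i^0=g_i^T(G^TG)^{-1}g_i\in(0,1]$, and set

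$$u_i^0=(\sigma_i^0)^{q/2},\qquad v^0=\sigma^0/u^0,\qquad y^0=0,\qquad\kappa^0=\nu,\qquad Q^0=(G^TG)^{-1}.\tag{25}$$

At this point $w=u^0v^0=\sigma^0$ and $M(\sigma^0)=G^TG$. Hence $F=0$ and $(x^0)^Ts^0=d$.

**Algorithm 1** Choose $0<\epsilon\le1\le\gamma$. Take either $\Psi=\psi$ with goal (3), or $\Psi=\psi_\epsilon$ with goal (4). Let $z^0$ be given by (25), and set $k=0$.

1) If $z^k$ meets the goal or is a certificate, return it and STOP.
2) Compute $z^+$ from $z^k$ as in Theorem 4.1. If $z^+$ is a certificate, return it and STOP.
3) Let $z^{k+1}$ be $z^+$, or any other interior point with $\Psi(z^{k+1})\le\Psi(z^k)-\delta$.
4) Increase $k$ by one and go to step 1.

Step 3 allows different primal and dual step sizes, higher-order corrections, or an unrelated point. Step 2 may be skipped when a heuristic has already found an acceptable point. Testing a candidate takes $O(nd^2+mn)$ operations.

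**Theorem 5.1** *Let $\theta_0$ be the value of (2) at $z^0$. For any choices in step 3, Algorithm 1 meets its goal or returns a certificate within*

$$\Big\lceil4000\,\nu\,\ln\frac{\max\{d,\theta_0^2\}}{\epsilon\beta^2}\Big\rceil\tag{26}$$

*iterations, and this number is bounded as in (5). After preprocessing by Gaussian elimination, and apart from any heuristics, an iteration consists of one factorization of order at most $d+1\le2r+3$, at most $p=O(\ln 2n)$ passes of $O(nd^2)$ operations each, and $O(mn)$ further operations.*

PROOF: By (8),

$$\Phi(x^0,s^0,\nu,Q^0)\le\nu+\nu\ln(d+\nu)\le2\nu\ln\nu,$$

so $\psi(z^0)\le2\nu\ln\theta_0$. Also, $\Phi(x^0,s^0,0,Q^0)=\nu\ln d$. Thus $\Psi(z^0)\le\nu\ln\max\{d,\theta_0^2\}$ for either choice of $\Psi$. Theorems 4.1 and 4.2 now give (26).

By Hölder's inequality and (9), $\|u^0\|^2\le d^qn^{1/p}\le2d$. Moreover, $\|v^0\|^2\le e^T\sigma^0=d$. Therefore $\theta_0\le\sqrt{3d}\,\chi+\nu$. Together with $1/\beta\le3\gamma\chi/\epsilon$ and $d\le2r+2$, this gives (5).

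For the cost, note that $K$ is skew and its range lies in that of $G$. So we can precompute $K=G\hat KG^T$ and $a=G\hat a$. Substitute $\Delta u=G\xi$ in (7), and use (13) to eliminate $\Delta v$ and the $\Delta\kappa_j$. For $L_1$ this leaves $d+1$ equations in $(\xi,\Delta\tau)$, and for $L_0$ it leaves $d$ equations in $\xi$. Their matrix is formed and factored once per call, in $O(nd^2)$ operations.

Since $\nu=O(\sqrt d)$, each pass takes $O(nd^2)$ operations. Updating $y$ and applying the stopping tests takes $O(mn)$ operations. $\square$

The barrier terms (20) give a second version of the algorithm.

**Theorem 5.2** *Replace the sign constraints in (1) by $x\in\mathcal K$ and $s\in\mathcal K^*$, with $\mathcal K$, $\varphi$ and $d$ as in (20). Assume that $\varphi$, $\varphi_*$ and their first two derivatives can be evaluated. Use $F$ from (20) with $(u,v)=(x,s)$, omit $Q$, and replace REDUCE by one damped Newton step.*

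*Then Theorems 4.1 and 4.2 hold for all points with $x\in\operatorname{int}\mathcal K$, $s\in\operatorname{int}\mathcal K^*$ and $\kappa>0$. From any $x^0\in\operatorname{int}\mathcal K$, with $s^0=-\varphi'(x^0)$, $y^0=0$ and $\kappa^0=\nu$, Algorithm 1 stops within (26) iterations.*

PROOF: The subspaces $L_0$ and $L_1$ remain self-dual when their coordinates are regrouped as $(x,s)$. In the proof of Theorem 4.1, use Proposition 3.2 in place of Proposition 3.1.

For $L_1$, take the cone $\mathcal K\times\mathbb R_+^{2\nu}$ with the barrier $\varphi(x)-\sum_j\ln\tau_j$. The enlarged barrier term is then $F-\sum_j\ln(\tau\kappa_j)$, which satisfies the lower bound used in that proof, with equality at the input. The step has local norm below $1$, so it at most doubles $\tau$.

Lemma 4.1 and Theorem 4.2 use only (12) and the nonnegativity of inner products between $\mathcal K$ and $\mathcal K^*$. Finally, the starting point has $F=0$ and $(x^0)^Ts^0=d$, which is all that the proof of (26) requires. $\square$

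For the nonnegative orthant, the potential of Theorem 5.2 is, up to a constant,

$$(n+\nu)\ln(x^Ts+\kappa)-\sum_{i=1}^n\ln x_is_i+2\nu\ln\frac\theta\kappa,\qquad\nu=\lceil3\sqrt n\,\rceil+18.$$

It involves exactly the variables of [16]. From $x^0=s^0=e$ it gives $O(\sqrt n\ln(2n\gamma\chi/\epsilon))$ iterations with one linear system each. This is the smaller count of linear solves when $r$ exceeds $n/\ln^2n$ in order of magnitude.

We close with the limits of these results. The factor $\ln n$ is absent from the number of Newton matrices in Theorem 5.1, but it remains in the total work. Upper bounds on variables, which [6] handles at no extra cost, can raise the tableau rank. We have not optimized the constants or analyzed rounding errors.

## References

[1] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, "Solving tall dense linear programs in nearly linear time," arXiv:2002.02304 (2020).

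[2] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) pp. 183–192.

[3] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in: *Linear Inequalities and Related Systems*, Princeton University Press (1956) pp. 53–97.

[4] M. Karimi and L. Tunçel, "Primal-dual interior-point methods for domain-driven formulations," *Mathematics of Operations Research*, 45 (2020) pp. 591–621; and "Status determination by interior-point methods for convex optimization problems in domain-driven form," arXiv:1901.07084.

[5] M. Kojima, S. Mizuno, and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming*, 50 (1991) pp. 331–342.

[6] Y. T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves," arXiv:1910.08033 (2019).

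[7] S. Mizuno, M. Kojima, and M. J. Todd, "Infeasible-interior-point primal-dual potential-reduction algorithms for linear programming," *SIAM Journal on Optimization*, 5 (1995) pp. 52–67.

[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).

[9] Yu. Nesterov, "Theorem of alternative for extended homogeneous linear system and its application in conic optimization," arXiv:2603.21500 (2026).

[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[11] Yu. Nesterov, M. J. Todd, and Y. Ye, "Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems," *Mathematical Programming*, 84 (1999) pp. 227–267.

[12] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming," arXiv:2611.30757 (2026).

[13] K. Tanabe, "Centered Newton method for mathematical programming," in: *Lecture Notes in Control and Information Sciences*, Springer, Berlin (1988) pp. 197–206.

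[14] M. J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research*, 15 (1990) pp. 508–529.

[15] M. J. Todd and Y. Ye, "Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming," *Mathematical Programming*, 81 (1998) pp. 1–21.

[16] R. H. Tütüncü, "An infeasible-interior-point potential-reduction algorithm for linear programming," Technical Report 1136, School of Operations Research and Industrial Engineering, Cornell University (1996); revised version in *Mathematical Programming*, 86 (1999) pp. 313–334. Theorem numbers and bounds quoted here are those of the report.

[17] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research*, 19 (1994) pp. 53–67.
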